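\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}(\sigma)}
\newcommand{\risk}{\mathcal{R}_\sigma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gw}{\Gamma_{\mathrm{wt}}}
\newcommand{\Gm}{\Gamma_{\mathrm{mod}}}
\newcommand{\tO}{\widetilde O}

\title{Spectral Risk Minimization\\ at Nearly the Cost of Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a regularized spectral risk of $n$ smooth convex losses on $\R^d$ with an $f$-divergence penalty. Let $\kappa$ be the condition number of the losses, and let $\delta$ be the condition number of the coupling between parameters and weights, which is inversely proportional to the penalty. We give a linearly convergent stochastic algorithm that needs $\tO\big((n+\sqrt{n(\kappa+\delta)})\log(1/\eps)\big)$ loss evaluations, for every spectrum and every positive penalty. For the $\chi^2$ and Kullback--Leibler penalties it uses $\tO(d)$ amortized operations per evaluation. The fast rate of the Prospect algorithm requires $\delta=O(1)$, and the rate of its successor Drago contains the term $n\sqrt\delta$. Both rates also grow with the skewness of the spectrum, and ours does not. A lower bound for randomized algorithms shows that the term $\sqrt{n\delta}$ cannot be improved in general.
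\end{abstract}

\section{Introduction}
In empirical risk minimization (ERM), each of the losses $\ell_1,\dots,\ell_n:\R^d\to\R$ carries the fixed weight $1/n$. A stochastic method can therefore make progress after looking at one loss. With smooth convex losses and condition number $\kappa$, about $n+\sqrt{n\kappa}$ such steps halve the error. Distributionally robust learning lets an adversary choose the weights. We consider the problem
\begin{equation}\label{eq:obj}
\min_{w\in\R^d}\Big[F(w):=\risk(\ell(w))+\frac\mu2\|w\|_2^2\Big],\qquad
\risk(l):=\max_{q\in\Pc}\big\{q^\top l-\psi(q)\big\}.
\end{equation}
The \emph{spectrum} $\sigma$ is a probability vector with $\sigma_1\le\dots\le\sigma_n$, and the \emph{permutahedron} $\Pc$ is the convex hull of its permutations. The penalty $\psi(q)=\frac\nu n\sum_i f(nq_i)$ is an $f$-divergence from the uniform weights, multiplied by a \emph{shift cost} $\nu>0$. Examples include the extremile and the conditional value-at-risk (CVaR), whose spectrum has $k$ entries equal to $1/k$. The weight of a loss now depends on its rank among all $n$ losses. We ask how much this coupling adds to the cost of optimization.

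Throughout, $n\ge2$, $\mu>0$, and each $\ell_i$ is convex, $G$-Lipschitz and $L$-smooth. The generator $f$ is continuous and $\alpha$-strongly convex on $[0,n\sigma_n]$. One may take $\alpha=2$ for the $\chi^2$-divergence and $\alpha=1/(n\sigma_n)$ for the Kullback--Leibler (KL) divergence. An \emph{oracle call} returns $(\ell_i(w),\nabla\ell_i(w))$ for one pair $(i,w)$. Rates are stated in terms of
\[
\kappa=1+\frac L\mu,\qquad \kappa_\sigma=n\sigma_n,\qquad \delta=\frac{G^2}{\mu\alpha\nu}.
\]
\citet[Thm.~1]{prospect} prove that their Prospect algorithm converges linearly for all $\nu>0$, and that it needs $O((n+\kappa\kappa_\sigma)\log(1/\eps))$ oracle calls when $\delta=O(1)$. This condition is restrictive. Their experiments use the $\chi^2$ penalty with $\mu=1/n$ and $\nu=1$, so that $\kappa$ and $\delta$ are both of order $n$ when $G$ and $L$ are constants.

\paragraph{Contributions.}
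We give an algorithm, Sift (for \emph{sparsified transfers}), that needs $\tO((n+\sqrt{n(\kappa+\delta)})\log(1/\eps))$ oracle calls for all $\sigma$ and all $\nu>0$ (Theorem~\ref{thm:main}). For the $\chi^2$ and KL penalties it spends $\tO(d)$ amortized operations per call, whereas Prospect spends $O(n+d)$. Up to logarithms, problem~\eqref{eq:obj} thus admits the guarantee of accelerated ERM whenever $\delta\le n+\kappa$. For $\kappa=\delta=n$, Sift needs $\tO(n)$ calls, while each earlier bound in Table~\ref{tab:rates} is at least $n^{3/2}$. We also prove a lower bound (Theorem~\ref{thm:lower}). At constant accuracy it matches the upper bound up to logarithms, for every spectrum when $\delta\le n+\kappa$ and for the CVaR when $\delta\le\min\{\kappa\kappa_\sigma,n\kappa^{2/3}\}$. The main new tool is an unbiased sparsification of feasible directions in the permutahedron, whose support is sampled without knowing the direction (Lemma~\ref{lem:sparse}).

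\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Oracle calls & Operations per call\\
\midrule
Prospect, $\delta\le1/8$ \citep[Thm.~1]{prospect} & $n+\kappa\kappa_\sigma$ & $n+d$\\
Prospect, $\delta\ge1/8$ \citep[Appx.~D]{prospect} & $n^2\kappa^2\delta^2+n\delta^3$ & $n+d$\\
Drago, batch size $b$ \citep{drago} & $n+b\kappa\kappa_\sigma+n\sqrt\delta$ & $n/b+d$\\
Full-batch accelerated gradient & $n\sqrt{\kappa+\delta}$ & $d$\\
DRAO \citep{lanzhang} & $n\sqrt\kappa$ & see text\\
\midrule
Proposition~\ref{prop:single} & $n+\kappa+\delta$ & $nd$\\
Theorem~\ref{thm:main} & $n+\sqrt{n(\kappa+\delta)}$ & $d$\\
\bottomrule
\end{tabular}
\caption{Linear rates for~\eqref{eq:obj}, with logarithmic factors omitted. Operations are counted for the $\chi^2$ and KL penalties.}
\label{tab:rates}
\end{table}

\paragraph{Related Work.}
Linear rates for spectral risks with a large shift cost go back to \citet{lsvrg}. The closest successor of Prospect is Drago \citep{drago}, which covers general convex sets of weights. \citet{duallinear} refine that approach with non-uniform sampling and per-loss constants, and give a separate analysis for dual sets that are Cartesian products, which $\Pc$ is not. Sift applies only to permutahedra, and it saves a factor $\sqrt n$ over Drago in the $\delta$ term. The DRAO method of \citet{lanzhang} solves a saddle-point problem over all $n$ linearized losses after each pass. Its oracle count does not depend on $\nu$, and is smaller than ours when $\delta\gg n\kappa$. Sublinear rates without a penalty are given by \citet{sorel} for spectral risks, by \citet{ball} for the maximal loss, and by \citet{hausler} for $f$-divergence balls. For the CVaR, one auxiliary scalar turns the objective into an ordinary finite sum \citep{ru}. A general spectrum needs up to $n$ such variables, shared by all the losses.

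Our lower models follow dual coordinate ascent \citep{sdca} in its primal form \citep{catalyst}. The outer loop is an inexact accelerated proximal point method \citep{ms,catalyst}. Splitting a feasible direction into sign-consistent exchanges is a standard way to analyze coordinate descent under a linear constraint \citep{necoara}. Sampling at many scales is borrowed from monotonicity testing \citep{ergun} and from the work-investment argument of \citet{levin}. Sources for the implementation and the lower bound are credited where they are used.

\section{Minimizing Spectral Risk with Sparse Dual Updates}\label{sec:problem}
Write $\bar\nu=n\alpha\nu$, so that $\psi$ is $\bar\nu$-strongly convex on $\Pc$. Let $q^l$ be the maximizer in~\eqref{eq:obj}, and let $\ell_i^w(x)=\ell_i(w)+\nabla\ell_i(w)^\top(x-w)$ be the tangent of $\ell_i$ at $w$. This section describes two randomized steps for the proximal problem
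\[
\min_x\Big[\Phi(x):=F(x)+\frac\gamma2\|x-y\|_2^2\Big],
\]
where $y\in\R^d$ and $\gamma\ge0$ are fixed. We put $\lambda=\mu+\gamma$ and $c=G^2/\lambda$.

\paragraph{A Lower Model of the Objective.}
A \emph{state} consists of weights $q\in\Pc$ and affine functions $m_1,\dots,m_n$, where $m_i$ is a convex combination of tangents of $\ell_i$. It defines the quadratic
\[
\Lambda(x)=\sum_iq_im_i(x)-\psi(q)+\frac\mu2\|x\|_2^2+\frac\gamma2\|x-y\|_2^2\le\Phi(x).
\]
The iterate is its minimizer $w=(\gamma y-\sum_iq_i\nabla m_i)/\lambda$, and the \emph{dual value} is $\D=\Lambda(w)$. The duality gap is the sum of two non-negative errors:
\begin{equation}\label{eq:gap}
\Phi(w)-\D=\underbrace{\textstyle\sum_iq_i(\ell_i(w)-m_i(w))}_{\text{model error }\Gm}
+\underbrace{\risk(\ell(w))-q^\top\ell(w)+\psi(q)}_{\text{weight error }\Gw}.
\end{equation}
Each step is designed to raise $\D$ by about a $1/n$ fraction of one of them.

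\paragraph{Model Error Reduction via Importance Sampling.}
A \emph{model step} with parameter $\beta\in(0,1]$ draws $i$ with probability $(1+nq_i)/(2n)$ and sets
\[
m_i\gets m_i+\frac{\beta}{1+nq_i}(\ell_i^w-m_i).
\]
Heavily weighted losses are visited more often and updated more gently. This keeps $\kappa_\sigma$ out of the rate.

\paragraph{Weight Error Reduction via Multiscale Sampling.}
A \emph{weight step} on a set $S\subseteq[n]$ calls the oracle at $w$ for each $i\in S$ and sets $l_i=\ell_i(w)$. It considers the vectors $z$ supported on $S$ with $q+z\in\Pc$, and the functions
\begin{equation}\label{eq:J}
U(z)=l^\top z-\psi(q+z)+\psi(q),\qquad J(z)=U(z)-\frac c2\|z\|_1^2.
\end{equation}
The step picks any such $z$ with $J(z)\ge\frac14\max J$. It sets $m_i\gets(q_im_i+z_i\ell_i^w)/(q_i+z_i)$ for each $i$ with $z_i>0$, and then $q\gets q+z$.

The difficulty is the choice of $S$. Small uniform samples fail for two reasons. If the entries of $\sigma$ are distinct, the only useful exchanges may be between indices of adjacent rank. For the CVaR, only $k$ indices may need to gain weight and only $k$ to lose it, and one must sample at rate about $1/k$ to see both kinds. We therefore randomize both the range of weights and the rate.

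Take finitely many cells of the form $[jh,(j+1)h)$, with $j\in\mathbb Z$ and $h>0$, that together contain all the $q_i$. Place them in increasing order at the leaves of a balanced binary tree. A node $I$ \emph{holds} the index $i$ if $q_i$ lies in a cell below $I$; leaves count as nodes. Let $H=\lceil\log_2n\rceil$. The \emph{multiscale sample} $S$ is drawn as follows.
\begin{quote}
Independently for every node $I$ and every $g\in\{0,\dots,H-1\}$, activate the pair $(I,g)$ with probability $2^g/n$. If it is active, let $S_{I,g}$ contain each index held by $I$ independently with probability $2^{-g}$. Otherwise let $S_{I,g}=\emptyset$. Return $S=\bigcup_{I,g}S_{I,g}$.
\end{quote}
An index held by $I$ belongs to $S_{I,g}$ with probability $1/n$. Hence $\E|S|$ is at most $H$ times the number of levels of the tree.

\section{The Sift Algorithm}\label{sec:algo}

\paragraph{Instantiating the Two Steps.}
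Algorithm~\ref{alg:sift} alternates at random between the two steps, inside an accelerated proximal point loop. Its parameters are
\begin{equation}\label{eq:params}
\gamma=\mu+\frac{2L}n+\frac{96HG^2}{\bar\nu},\qquad\theta=\sqrt{\mu/\lambda},\qquad T=\lceil128n\ln(80n^4)\rceil.
\end{equation}
The tree is fixed during each epoch. We show in Appx.~\ref{app:conv} that the weights never leave its cells. It has at most $20n^4$ leaves, so $\E|S|=O(\log^2n)$.

\begin{algorithm}[t]
\caption{Sift}\label{alg:sift}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} initial point $w_0$ and the parameters~\eqref{eq:params}.
\State $x_0\gets w_0$ and $v_0\gets w_0$.
\For{epochs $k=0,1,\dots$}
\State $y\gets(x_k+\theta v_k)/(1+\theta)$. If $\nabla F(y)=0$, return $y$.
\State $q\gets q^{\ell(y)}$, \ $m_i\gets\ell_i^y$ for all $i$, \ and $w\gets\arg\min\Lambda$.
\State $r\gets\|\nabla F(y)\|_2/\sqrt{2\lambda\bar\nu}$ and $h\gets r/(3n^3)$.
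\State Form the tree on the cells of width $h$ that meet $\bigcup_i[q_i-3r,q_i+3r]$.
\For{$T$ iterations}
\State With probability $1/2$, take a model step with $\beta=1$.
\State Otherwise, take a weight step on a fresh multiscale sample.
\State $w\gets\arg\min\Lambda$.
\EndFor
\State $x_{k+1}\gets w$ and $v_{k+1}\gets(1-\theta)v_k+\theta x_{k+1}-(\theta/\mu)\nabla F(x_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Aspects.}
The tree is stored implicitly, and updating the models and $w$ costs $O(d)$ per oracle call. The constraint $q+z\in\Pc$ involves all $n$ weights, which suggests a cost of order $n$ per step. However, a weight changes only when its index is sampled, so the next sampling time of each index can be drawn in advance. Over any block of steps we can then eliminate the weights that will not move. Appx.~\ref{app:impl} gives the details. We count exact real operations, including floors, exponentials, logarithms and uniform random numbers.

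\paragraph{Convergence Analysis.}
Let $w^\star$ be the minimizer of $F$. The following result is proved in Appx.~\ref{app:conv}.

\begin{theorem}\label{thm:main}
For every spectrum $\sigma$ and every $\nu>0$, the iterates of Sift satisfy
\[
\E\|x_k-w^\star\|_2^2\le\frac2\mu\,\E[F(x_k)-F(w^\star)]\le(1+\kappa+\delta)\,e^{-k/\tau}\,\|w_0-w^\star\|_2^2,
\qquad\tau=\sqrt{2+\frac{2\kappa+96H\delta}{n}}.
\]
Each epoch makes $O(n\log^3n)$ oracle calls in expectation. For the $\chi^2$ and KL penalties, it can be run in $O(n(d+\log^3n)\log^3n)$ expected operations.
\end{theorem}

The expected number of oracle calls needed to reduce the expected squared distance by a factor $\eps\le1/2$ is therefore
\[
O\Big(\big(n+\sqrt{n\kappa}+\sqrt{n\delta\log n}\big)\,\log^3n\,\log\frac{\kappa+\delta}{\eps}\Big).
\]

\paragraph{Sift Variants.}
The powers of $\log n$ come from the sampler and from the outer loop. They can be removed by giving up acceleration and spending more arithmetic. The \emph{single-loop variant} takes $\gamma=0$, starts from $q=q^{\ell(w_0)}$ and $m_i=\ell_i^{w_0}$, and runs the inner loop indefinitely with $\beta=n/(n+2\kappa+4\delta)$. Its weight step calls the oracle for one uniformly random index $i$. It uses~\eqref{eq:J} with $S=[n]$, $l_i=\ell_i(w)$ and $l_j=m_j(w)$ for $j\ne i$, and it leaves $m_j$ unchanged for $j\neq i$.

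\begin{proposition}\label{prop:single}
After initialization, the single-loop variant makes one oracle call per iteration. For all $\sigma$ and $\nu>0$, its iterates satisfy
\[
\E\|w^{(t)}-w^\star\|_2^2\le(\kappa+\delta)^2\exp\Big(-\frac{t}{16(n+2\kappa+4\delta)}\Big)\|w_0-w^\star\|_2^2.
\]
\end{proposition}

In particular, the rate $O(n+\kappa\kappa_\sigma)$ that is known for Prospect when $\delta=O(1)$ is attained whenever $\delta=O(n+\kappa\kappa_\sigma)$.

Theorem~\ref{thm:main} also applies, by smoothing, to the unpenalized objective $F_0(w)=\sum_i\sigma_i\ell_{(i)}(w)+\frac\mu2\|w\|_2^2$, where $\ell_{(i)}$ is the $i$-th smallest loss.

\begin{corollary}\label{cor:zero}
With the $\chi^2$ penalty and $\nu=\eps/(2\kappa_\sigma)$, Sift finds $x$ with $\E F_0(x)-\min F_0\le\eps$ in $\tO\big(n+\sqrt{n\kappa}+G\sqrt{n\kappa_\sigma/(\mu\eps)}\big)$ expected oracle calls.
\end{corollary}

For the corresponding accuracy in squared distance, the bound of \citet{sorel} is $\tO(\kappa+nG/\sqrt{\mu\eps})$. The corollary lowers the $\eps$-dependent term by a factor $\sqrt{n/\kappa_\sigma}$.

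\section{Lower Bounds}\label{sec:lower}
We now allow any randomized algorithm that accesses the losses through oracle calls, with unrestricted query points and unlimited computation.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Fix $n\ge2$, a spectrum $\sigma$, constants $G,L,\mu,\nu>0$, and the $\chi^2$ penalty. Let
\[
Q=n+\sqrt{n\kappa}+\begin{cases}\min\{\sqrt{n\delta},\ \sqrt{n\kappa\kappa_\sigma},\ n\kappa^{1/3}\}&\text{if $\sigma$ is a CVaR spectrum,}\\0&\text{otherwise.}\end{cases}
\]
In some dimension $d$, every algorithm that makes at most $c_0Q$ expected oracle calls on each instance has an instance on which its output $\hat w$ satisfies $\E\|\hat w-w^\star\|_2^2\ge\|w^\star\|_2^2/256>0$.
\end{theorem}

The terms $n+\sqrt{n\kappa}$ are those of the ERM lower bound of \citet{ws}, and a cube-root term for the unpenalized maximal loss appears in \citet{ball}. The proof in Appx.~\ref{app:lower} adapts their hidden-chain constructions to track the shift cost and the spectrum.

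\section{Discussion}
Up to logarithmic factors, spectral risks can be minimized as fast as ERM once $\nu\ge G^2/(\alpha(n\mu+L))$. Below this threshold the bound grows like $\sqrt{n\delta}$, and for the CVaR this growth is necessary as long as $\delta\le\min\{\kappa\kappa_\sigma,n\kappa^{2/3}\}$. We do not determine the complexity for larger $\delta$, and our lower bound concerns constant accuracy in high dimension. The results are theoretical. Sift uses the values of $G$ and $L$, its constants are not optimized, and we have not tested it numerically.

\appendix
\part*{Appendix}
Appx.~\ref{app:notation} lists the notation, and Appx.~\ref{app:props} proves basic facts about the lower model. Appx.~\ref{app:sparse} proves the sparsification lemma. The implementation is in Appx.~\ref{app:impl}, the convergence proofs are in Appx.~\ref{app:conv}, and the lower bound is in Appx.~\ref{app:lower}.

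\section{Summary of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\omega(x)=\frac\nu nf(nx)$ & Penalty on one weight. It is $\bar\nu$-strongly convex on $[0,\sigma_n]$.\\
$\delta=nG^2/(\mu\bar\nu)$ & Condition number of the coupling.\\
$x^\star$, $\Phi^\star$ & Minimizer and minimum of the proximal objective $\Phi$.\\
$\lambda=\mu+\gamma$, $c=G^2/\lambda$ & Curvature of $\Lambda$, and the coefficient in~\eqref{eq:J}.\\
$\Delta_0=\|\nabla F(y)\|_2^2/(2\lambda)$ & Bound on the initial dual suboptimality.\\
$\one_A$, $\one_i$ & Indicator vectors of a set $A$ and of $\{i\}$.\\
$x(A)$, $(a)_+$ & The sum $\sum_{i\in A}x_i$, and $\max\{a,0\}$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties of the Primal and Dual Objectives}\label{app:props}

\begin{lemma}\label{lem:basic}
(a) $F$ is $\mu$-strongly convex and $\mu(\kappa+\delta)$-smooth.
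(b) In every state, $\Phi^\star-\D$ is at least $\frac\lambda2\|w-x^\star\|_2^2$ and at least $\frac{\bar\nu}2\|q-q^{\ell(x^\star)}\|_2^2$.
(c) In the state $q=q^{\ell(y)}$, $m_i=\ell_i^y$, we have $\Phi^\star-\D\le\Delta_0$.
\end{lemma}
\begin{proof}
(a) The function $\risk\circ\ell$ is a maximum of convex functions. Since $\psi$ is $\bar\nu$-strongly convex, $\risk$ has the $(1/\bar\nu)$-Lipschitz gradient $l\mapsto q^l$ \citep[Thm.~1]{nesterov}. Thus $\nabla F(w)=\nabla\ell(w)^\top q^{\ell(w)}+\mu w$. The Jacobian $\nabla\ell$ has operator norm at most $\sqrt nG$, so $\nabla F$ has Lipschitz constant $L+nG^2/\bar\nu+\mu$.

(b) We have
\[
\D+\tfrac\lambda2\|w-x^\star\|_2^2=\Lambda(x^\star)\le\Phi^\star-\big[\risk(\ell(x^\star))-q^\top\ell(x^\star)+\psi(q)\big].
\]
By strong concavity, the bracket is at least $\frac{\bar\nu}2\|q-q^{\ell(x^\star)}\|_2^2$.

(c) Here $\Lambda(y)=\Phi(y)$ and $\nabla\Lambda(y)=\nabla F(y)$, so $\D=\Phi(y)-\Delta_0$.
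\end{proof}

\begin{lemma}\label{lem:steps}
A weight step raises $\D$ by at least $\frac14\max J\ge0$. If $2\beta L\le n\lambda$, then a model step never lowers $\D$, and it raises $\D$ by at least $\beta\Gm/(4n)$ in expectation.
\end{lemma}
\begin{proof}
Adding an affine function $a$ to $\Lambda$ changes its minimum by $a(w)-\|\nabla a\|_2^2/(2\lambda)$.

A weight step adds $a=\sum_iz_ia_i-\psi(q+z)+\psi(q)$, where each $a_i$ is $\ell_i^w$ or $m_i$. In both Sift and its variant, $a_i(w)=l_i$ if $z_i>0$ and $a_i(w)\le l_i$ if $z_i<0$. Hence $a(w)\ge U(z)$. Also $\|\nabla a\|_2\le G\|z\|_1$, so the increase is at least $J(z)$. Finally, $\max J\ge J(0)=0$.

For a model step, let $e_i=\ell_i(w)-m_i(w)$ and $\eta_i=\beta q_i/(1+nq_i)\le\beta/n$. The step adds $a=\eta_i(\ell_i^w-m_i)$. The function $\ell_i-m_i$ is non-negative and $L$-smooth, so $\|\nabla\ell_i(w)-\nabla m_i\|_2^2\le2Le_i$. The increase is therefore at least $\eta_ie_i(1-\eta_iL/\lambda)\ge\eta_ie_i/2$. Averaging with probabilities $(1+nq_i)/(2n)$ gives the claim.
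\end{proof}

\begin{lemma}\label{lem:gain}
Let $l=\ell(w)$ and $z=q^l-q$. Suppose that $\hat z$ is a random vector with $\E\hat z=pz$ for some $p>0$, and that each $\hat z_i$ lies between $0$ and $z_i/2$. Then $\E U(\hat z)\ge p\big(\Gw+\frac{\bar\nu}4\|z\|_2^2\big)$.
\end{lemma}
\begin{proof}
The function $U$ is a sum of $\bar\nu$-strongly concave functions $U_i$ of single coordinates, with $U_i(0)=0$. If $\hat z_i=t z_i$ with $t\in[0,\frac12]$, then
\[
U_i(\hat z_i)\ge tU_i(z_i)+\tfrac{\bar\nu}2t(1-t)z_i^2\ge t\big(U_i(z_i)+\tfrac{\bar\nu}4z_i^2\big).
\]
Take expectations, sum over $i$, and use $U(z)=\Gw$.
\end{proof}

\section{Sparsifying Directions in the Permutahedron}\label{app:sparse}

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $q$ and $q+z$ belong to $\Pc$, and let $S$ be a multiscale sample for $q$ with cell width $h$. There is a random vector $\hat z$ supported on $S$ such that $q+\hat z\in\Pc$, each $\hat z_i$ lies between $0$ and $z_i/2$, and
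\[
\E\hat z=\frac z{16n},\qquad\E\|\hat z\|_1^2\le\frac{3H}n\|z\|_2^2+nh^2.
\]
\end{lemma}

The vector $\hat z$ is used only in the analysis. To build it, we split $z$ into pieces within which any donor of weight may be paired with any recipient, and then subsample each piece. We may assume $z\ne0$. By the theorems of Rado and of Hardy, Littlewood and P\'olya \citep{moa}, a vector $x$ with $\sum_ix_i=1$ belongs to $\Pc$ if and only if
\begin{equation}\label{eq:major}
\textstyle\sum_i(x_i-t)_+\le\sum_i(\sigma_i-t)_+\quad\text{for all }t\in\R.
\end{equation}

\paragraph{Transfers.}
Put Lebesgue measure on the segment $(q_i,q_i+z_i)$ for each \emph{recipient} $i$, meaning $z_i>0$. Do the same on $(q_j+z_j,q_j)$ for each \emph{donor} $j$, meaning $z_j<0$. The sum of the recipient measures and the sum of the donor measures both have mass $\|z\|_1/2$. Couple them by their quantiles, obtaining a pair of levels $(s,s')$. Given this pair, choose $i$ uniformly among the recipients whose segment contains $s$, and $j$ uniformly among the donors whose segment contains $s'$.

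This defines a measure $\Pi$ on \emph{transfers} $(i,s,j,s')$. Its marginals in $(i,s)$ and in $(j,s')$ are the given Lebesgue measures, so $z=\int(\one_i-\one_j)\,d\Pi$. For every $t$, the events $\{s>t\}$ and $\{s'>t\}$ are nested up to null sets, and their masses differ by $\sum_i[(q_i+z_i-t)_+-(q_i-t)_+]$. Applying~\eqref{eq:major} to $q+z$ and to $q$ gives
\begin{equation}\label{eq:cross}
\Pi(s'\le t<s)=\big(\Pi(s>t)-\Pi(s'>t)\big)_+\le\textstyle\sum_i(\sigma_i-t)_+-\sum_i(q_i-t)_+.
\end{equation}
Define the midpoints $\bar s=(q_i+s)/2\le s$ and $\bar s'=(q_j+s')/2\ge s'$. We call a number $\zeta$ a \emph{hub} of the transfer if
\[
\text{(a) }\ \bar s\le\zeta\le\bar s'\qquad\text{or}\qquad\text{(b) }\ s'\le\zeta\le s.
\]
The next lemma says that, among transfers with a common hub, recipients and donors can be thinned separately.

\begin{lemma}\label{lem:feasible}
Partition the transfers into a set $E_0$ and finitely many pieces, each having a common hub. Let $\rho,\rho'$ be measurable functions from transfers to $[0,1]$. Assume that $\rho=\rho'$ on $E_0$ and that $\int_e\rho\,d\Pi=\int_e\rho'\,d\Pi$ for each piece $e$. Then $\hat z=\frac12\int(\rho\one_i-\rho'\one_j)\,d\Pi$ satisfies $q+\hat z\in\Pc$, and each $\hat z_i$ lies between $0$ and $z_i/2$.
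\end{lemma}
\begin{proof}
The bounds on $\hat z_i$ and the identity $\sum_i\hat z_i=0$ are immediate. It remains to check~\eqref{eq:major} for a fixed $t$.

Restrict $\frac12\rho\,d\Pi$ to the transfers with recipient $i$, and take its image under $\bar s$. This is a measure on $[q_i,\infty)$ with mass $\hat z_i$ and density at most $1$. Its mass above $t$ is therefore at least $(q_i+\hat z_i-t)_+-(q_i-t)_+$. For a donor $j$, the image of $\frac12\rho'\,d\Pi$ under $\bar s'$ is a measure on $(-\infty,q_j]$ with mass $|\hat z_j|$ and density at most $1$. Its mass above $t$ is at most $(q_j-t)_+-(q_j+\hat z_j-t)_+$. Summing,
\begin{equation}\label{eq:hinge}
\sum_i\big[(q_i+\hat z_i-t)_+-(q_i-t)_+\big]\le\frac12\int\big(\rho\,1\{\bar s>t\}-\rho'\,1\{\bar s'>t\}\big)\,d\Pi.
\end{equation}
We claim that, on each part of the partition, the integral is at most the mass of $\{s'\le t<s\}$ in that part.
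\begin{itemize}
\item On $E_0$, the integrand is at most $1\{\bar s'\le t<\bar s\}\le1\{s'\le t<s\}$.
\item On a piece with hub $\zeta\le t$, the integrand is at most $1\{\bar s>t\}$. If $\bar s>t$, then (a) fails, so (b) gives $s'\le\zeta\le t<s$.
\item On a piece with hub $\zeta>t$, the balance condition shows that the integral equals that of $\rho'\,1\{\bar s'\le t\}-\rho\,1\{\bar s\le t\}$, which is at most $1\{\bar s'\le t\}$. If $\bar s'\le t$, then (a) fails, so (b) gives $s'\le t<\zeta\le s$.
\end{itemize}
Combining the claim with~\eqref{eq:cross} and~\eqref{eq:hinge} proves~\eqref{eq:major} for $q+\hat z$.
\end{proof}

\begin{lemma}\label{lem:pieces}
The transfers can be partitioned into a set $E_0$ of mass at most $\max\{\|z\|_2,nh\}$ and at most $5H$ pieces for each node $I$. Each piece of $I$ has a common hub, and all its donors and recipients are held by $I$.
\end{lemma}
\begin{proof}
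Let $b=\frac12\max\{\|z\|_2/n,h\}$. Let $E_0$ consist of the transfers with $s-q_i<2b$ or $q_j-s'<2b$. Its mass is at most $2bn$. Assign every other transfer to the lowest node $I$ that holds both $i$ and $j$.

If $I$ is a leaf, let $\xi$ be the left endpoint of its cell. Then $s'\le q_j-h\le\xi\le s$, so $\xi$ is a hub.

If $I$ is internal, let $\xi$ be a number separating the cells of its two children. We show that each transfer assigned to $I$ has a hub in the set
\[
\{\xi\}\cup\{\xi\pm2^ab:a=0,\dots,H\},
\]
which has $2H+3\le5H$ elements. Every number between $s$ and $s'$, in either order, is a hub. So is every $\zeta\in[\bar s,s]$: condition (b) holds if $s'\le\zeta$, and (a) holds otherwise. By symmetry, so is every $\zeta\in[s',\bar s']$.

We may thus assume that $s$ and $s'$ lie strictly on the same side of $\xi$. Suppose that both exceed $\xi$. Then $q_j>\xi$, so $j$ is held by the right child, and hence $q_i\le\xi$. If $\bar s\le\xi$, then $\xi\in[\bar s,s]$ is a hub. Otherwise,
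\[
b\le s-\bar s<s-\xi\le s-q_i<\|z\|_2\le2^{H+1}b.
\]
Choose $a\in\{0,\dots,H\}$ with $2^ab\le s-\xi<2^{a+1}b$. Since $\bar s-\xi\le(s-\xi)/2<2^ab$, the number $\xi+2^ab$ lies in $[\bar s,s]$ and is a hub. If both levels are below $\xi$, the same argument applies to $[s',\bar s']$. Grouping the transfers by the smallest hub they have in the displayed set gives the pieces.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Use the partition of Lemma~\ref{lem:pieces}. For a piece $e$ of mass $M_e>0$, let $z^{e,+}=\int_e\one_i\,d\Pi$ and $z^{e,-}=\int_e\one_j\,d\Pi$. Decompose these vectors along their non-empty superlevel sets:
\[
z^{e,+}=M_e\sum_Ap_A\frac{\one_A}{|A|},\qquad z^{e,-}=M_e\sum_Bp'_B\frac{\one_B}{|B|}.
\]
Here $p$ and $p'$ are probability vectors, the sets $A$ are nested, and the sets $B$ are nested. Thus $z^{e,+}-z^{e,-}$ is a sum of \emph{terms} $M(\one_A/|A|-\one_B/|B|)$, one for each pair $(A,B)$, with mass $M=M_ep_Ap'_B$. Assign a term to the pair $(I,g)$, where $I$ is the node of its piece and $2^g\le\min\{|A|,|B|\}<2^{g+1}$. The sets $A$ and $B$ are disjoint, so $g\le H-1$.

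\emph{Construction.} For a term assigned to $(I,g)$, consider the event
\[
|A\cap S_{I,g}|\ge2^{-g-1}|A|\quad\text{and}\quad|B\cap S_{I,g}|\ge2^{-g-1}|B|.
\]
A binomial variable with mean $m$ is at least $\lfloor m\rfloor$ with probability at least $1/2$ \citep{kaas}, and $\lfloor m\rfloor\ge m/2$ for $m\ge1$. Given that $(I,g)$ is active, the two counts are independent binomials with means at least $1$. The probability $P$ of the event is therefore at least $2^g/(4n)$.

When the event occurs, move the mass $M/(8nP)\le2^{-g-1}M$, taking it evenly from $B\cap S_{I,g}$ and giving it evenly to $A\cap S_{I,g}$. Each recipient gains at most $M/|A|$, and each donor loses at most $M/|B|$. By symmetry within $A$ and within $B$, the expected move is $1/(8n)$ times the term. In addition, when the pair $(\text{root},0)$ is active, carry out one eighth of every transfer in $E_0$. This event has probability $1/n$ and implies $S=[n]$. Let $\hat z$ be half of the sum of all these moves. It is supported on $S$, and $\E\hat z=z/(16n)$.

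\emph{Feasibility.} Within a piece $e$, recipient $i$ gains some fraction $\rho\in[0,1]$ of $z^{e,+}_i$, and donor $j$ loses some fraction $\rho'\in[0,1]$ of $z^{e,-}_j$. The total gain equals the total loss. On $E_0$ we have $\rho=\rho'\in\{0,\frac18\}$. Hence Lemma~\ref{lem:feasible} applies.

\emph{Second moment.} Let $M_{I,g}$ be the total mass of the terms assigned to $(I,g)$, and let $W_{I,g}$ be the mass that they move. Let $W_0$ be the mass moved in $E_0$. Then $\|\hat z\|_1=W_0+\sum W_{I,g}$. The variables $W_{I,g}$ are independent, with $\E W_{I,g}=M_{I,g}/(8n)$ and $0\le W_{I,g}\le2^{-g-1}M_{I,g}$. Hence
\begin{equation}\label{eq:second}
\E\|\hat z\|_1^2\le\frac{2\,\Pi(E_0)^2}{64n}+2\Big(\frac{\|z\|_1}{16n}\Big)^2+\frac2{16n}\sum_{I,g}2^{-g}M_{I,g}^2.
\end{equation}
Let $z^{e,\pm,g}$ be the part of the decomposition of $z^{e,\pm}$ that comes from sets of size in $[2^g,2^{g+1})$. These sets are nested, so this vector has fewer than $2^{g+1}$ non-zero entries. Every term assigned to $(I,g)$ has $|A|$ or $|B|$ in this range. Thus $M_{I,g}\le\sum_{e,\pm}\|z^{e,\pm,g}\|_1$, where $e$ runs over the pieces of $I$ and the sum has at most $10H$ summands. Applying the Cauchy--Schwarz inequality twice gives
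\[
2^{-g}M_{I,g}^2\le20H\sum_{e,\pm}\|z^{e,\pm,g}\|_2^2.
\]
Taken over all pieces, signs and $g$, the vectors $z^{e,\pm,g}$ are non-negative and sum to at most $|z|$ in each coordinate. Their squared norms therefore sum to at most $\|z\|_2^2$. The right side of~\eqref{eq:second} is then at most $\big(\frac1{32}+\frac1{128}+\frac{5H}2\big)\|z\|_2^2/n+nh^2/32$, which proves the lemma.
\end{proof}

\section{Efficient Implementation of Sift}\label{app:impl}
This section proves the operation count in Theorem~\ref{thm:main}, for the $\chi^2$ and KL penalties. The convergence rate and the oracle count do not depend on it.

\paragraph{Freezing Coordinates.}
A permutahedron on an index set $W$ is described by the constraints $x(A)\le\Sigma_{|A|}$ for $A\subseteq W$, with equality for $A=W$. Here $\Sigma_k$ is the sum of the $k$ largest entries of its spectrum, a concave sequence with $\Sigma_0=0$. We call $A$ \emph{tight} at $x$ if $x(A)=\Sigma_{|A|}$.

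Freeze the coordinates outside $S\subseteq W$ at the values they take at some feasible point, and let $Q_j$ be the sum of the $j$ largest frozen values. The constraints on the other coordinates have the same form, with
\[
\Sigma^S_k=\min_{0\le j\le|W\setminus S|}(\Sigma_{k+j}-Q_j).
\]
This sequence is concave, $\Sigma_0^S=0$, and $\Sigma^S_{|S|}$ is the unfrozen mass. So the result is again a permutahedron, which we call the \emph{section} on $S$. By concavity of $\Sigma$, the array $(\Sigma_{k+j}-Q_j)_{k,j}$ is Monge, and its row minima can be found in $O(|W|)$ time \citep{smawk}. Including the sort, a section costs $O(|W|\log n)$ operations.

\paragraph{Solving the Weight Step.}
We first replace the squared $\ell_1$ norm by a separable penalty, and use the decomposition method of \citet{fujishige} and \citet{groenevelt}.

\begin{lemma}\label{lem:l1}
Given the section on $S$ and $\chi\ge0$, the feasible maximizer $z_\chi$ of $U(z)-\chi\|z\|_1$ can be found in $O(|S|\log^2n)$ operations.
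\end{lemma}
\begin{proof}
For $\chi=0$, sorting and the pool adjacent violators algorithm solve the problem in $O(|S|\log n)$ operations \citep[Appx.~B--C]{prospect}. We reduce to this case. For a price $p\in\R$, let $x_i(p)$ maximize $(l_i-p)x-\omega(x)-\chi|x-q_i|$ over $\R$ for $\chi^2$, and over $[0,\infty)$ for KL. This function of $p$ is explicit, continuous and non-increasing. It equals $q_i$ between the two \emph{breakpoints} $l_i-\omega'(q_i)\pm\chi$. (For KL, all weights remain positive.) By the KKT conditions, a feasible $x^*$ is optimal exactly when there are prices $\pi_i$ such that $x_i^*=x_i(\pi_i)$ and $x^*$ maximizes $\pi^\top x$ on the section. The last condition means that every set $\{i:\pi_i>p\}$ is tight at $x^*$.

Fix a trial price $p$. For every set $A$,
\[
\sum_{i\in A}x_i(p)-\Sigma^S_{|A|}\le\sum_{i\in A}(x_i(p)-x_i^*)\le\sum_{i\in S}(x_i(p)-x_i^*)_+,
\]
with equality for $A=\{i:\pi_i>p\}$. Find a maximizer $A$ of the left side by sorting. It also gives equality throughout. So $A$ is tight at $x^*$, with $x_i^*\le x_i(p)$ on $A$ and $x_i^*\ge x_i(p)$ off $A$. The problem then splits into one on $A$, with the $|A|$ largest entries of the spectrum, and one on $S\setminus A$, with the other entries. The prices $\max\{\pi_i,p\}$ certify optimality in the first, and $\min\{\pi_i,p\}$ in the second.

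Recurse, keeping for each subproblem an interval known to contain certifying prices. Take $p$ to be the median of its breakpoints in the interior of this interval. After $O(\log n)$ levels, each costing $O(|S|\log n)$, no such breakpoints remain. On the interval of a final subproblem, each $x_i(\cdot)$ either is the constant $q_i$ or agrees with the curve for the unpenalized problem with loss $l_i-\chi$ or $l_i+\chi$. Freeze the constant coordinates. The same prices show that the remaining coordinates solve the problem with $\chi=0$ and these shifted losses.
\end{proof}

\begin{lemma}\label{lem:solve}
Given the section on $S$, a feasible $z$ with $J(z)\ge\frac14\max J$ can be found with $O(\log(2+cn/\bar\nu))$ applications of Lemma~\ref{lem:l1}.
\end{lemma}
\begin{proof}
Let $V=\max J$ and $u=U(z_0)\ge V$. If $u=0$, return $0$. Otherwise, strong concavity gives $\|z_0\|_1^2\le2nu/\bar\nu$, so $J(tz_0)\ge tu-t^2cnu/\bar\nu$ for $t\in[0,1]$. Hence $V\ge u/(4+4cn/\bar\nu)$. One of the first $O(\log(2+cn/\bar\nu))$ values $v=u,u/2,u/4,\dots$ therefore lies in $[V/2,V]$.

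For this value put $\chi=\sqrt{cv}$. Since $\chi\|z\|_1\le\frac c2\|z\|_1^2+\frac v2$ for all $z$, we have $U(z_\chi)-\chi\|z_\chi\|_1\ge V-v/2\ge v/2$. Let $t=\min\{1,\chi/(c\|z_\chi\|_1)\}$. If $t=1$, then $\frac c2\|z_\chi\|_1^2\le\chi\|z_\chi\|_1$, so $J(z_\chi)\ge v/2$. If $t<1$, concavity of $U$ gives $J(tz_\chi)\ge t\chi\|z_\chi\|_1-\chi^2/(2c)=v/2$. It suffices to try all the values of $v$ and keep the best candidate.
\end{proof}

In Sift we have $c\le\bar\nu$, so a weight step costs $O(|S|(d+\log^3n))$ once its section is known.

\paragraph{Drawing Samples in Advance.}
The cells of the tree form at most $n$ runs of consecutive cells. The leaf containing a weight, and its ancestors, can thus be located in $O(\log n)$ operations. Draw all the step types at the start of the epoch, and measure time in weight steps.

The activations of a pair $(I,g)$ form an i.i.d.\ Bernoulli sequence of length at most $T$, which we reveal lazily. On first access, draw its total number of activations. Then split this count between the two halves of the time interval, and so on, only along the paths that are needed. These draws are binomial or hypergeometric, and each takes $O(1)$ expected operations given a table of factorials \citep{devroye}. Finding the $k$-th activation after a given time therefore costs $O(\log n)$ in expectation.

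At the start of the epoch, and after each step that samples $i$, we schedule the next time at which $i$ is sampled. For each of the $O(\log^2n)$ pairs $(I,g)$ with $I$ holding $i$, draw a fresh geometric variable $k$ with success probability $2^{-g}$, and find the $k$-th next activation of $(I,g)$. Take the earliest of these times. This costs $O(\log^3n)$. The weight $q_i$ cannot change before that time, so the geometric variables simply encode the inclusion coins that $i$ would toss until then. The outcome of a step does not depend on the schedule of later steps. The iterates thus have the same law as in Algorithm~\ref{alg:sift}.

\paragraph{Computing the Sections.}
We use divide and conquer over time, as in \citet{eppstein}. For a block of consecutive weight steps, let $W$ be the union of its samples. This set is known when the block begins, since it consists of the indices then scheduled within the block. All other weights are frozen during the block.

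Given $W$ and its section, scan $W$ to find the corresponding set for the first half of the block, compute its section, and recurse. Then do the same for the second half, with the updated weights and schedule. A block of length one receives exactly the section on its sample. The initial section costs $O(n\log n)$, and each block costs $O(1+|W|\log n)$. On each of the $O(\log n)$ levels of the recursion, the sizes $|W|$ add up to at most the total size of the samples, which has expectation $O(T\log^2n)=O(n\log^3n)$.

Finally, a tree of partial sums of $q$ lets a model step draw its index in $O(\log n)$ operations. Altogether, an epoch takes $O(n(d+\log^3n)\log^3n)$ expected operations.

\section{Convergence Analysis of Sift}\label{app:conv}
We first bound the dual suboptimality within an epoch. We then convert this into an error condition for the proximal step, and finally analyze the outer loop. In Steps 1 and 2, expectations are conditional on the start of the epoch.

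\subsection{Step 1: Bound the dual suboptimality within an epoch.}
\begin{lemma}\label{lem:epoch}
The weights stay in the cells of the tree, and after $T$ iterations $\E[\Phi^\star-\D]\le\Delta_0/(40n^4)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:params}, $2L\le n\lambda$ and $c\le\bar\nu/(96H)$. Lemma~\ref{lem:steps} shows that $\D$ never decreases. Since $r^2=\Delta_0/\bar\nu$, Lemma~\ref{lem:basic}(b,c) gives $\|q-q^{\ell(x^\star)}\|_2\le\sqrt2\,r$ throughout the epoch. Each weight thus stays within $2\sqrt2\,r<3r$ of its initial value, which proves the first claim.

In the current state, apply Lemma~\ref{lem:sparse} to $z=q^{\ell(w)}-q$. The resulting $\hat z$ is feasible for the weight step. By Lemma~\ref{lem:gain},
\[
\E\max J\ge\E J(\hat z)\ge\frac{\Gw}{16n}+\Big(\frac{\bar\nu}{64n}-\frac{3cH}{2n}\Big)\|z\|_2^2-\frac{cnh^2}2\ge\frac{\Gw}{16n}-\frac{cnh^2}2.
\]
By Lemma~\ref{lem:steps} and~\eqref{eq:gap}, one iteration raises $\D$ in expectation by at least
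\[
\frac{\Gm}{8n}+\frac{\Gw}{128n}-\frac{cnh^2}{16}\ge\frac{\Phi^\star-\D}{128n}-\frac{cnh^2}{16}.
\]
Unrolling the recursion gives
\[
\E[\Phi^\star-\D]\le e^{-T/(128n)}\Delta_0+8cn^2h^2\le\frac{\Delta_0}{80n^4}+\frac{\Delta_0}{108n^4}\le\frac{\Delta_0}{40n^4}.\qedhere
\]
\end{proof}

\subsection{Step 2: Bound the error of the proximal step.}
\begin{lemma}\label{lem:prox}
The output of an epoch satisfies $\E\|\nabla\Phi(x_{k+1})\|_2^2\le\gamma^2\,\E\|x_{k+1}-y\|_2^2$.
\end{lemma}
\begin{proof}
The function $\Phi$ is smooth with constant $\lambda+L+nG^2/\bar\nu\le2\gamma+n\gamma/2\le2n\gamma$. Let $R=\|y-x^\star\|_2$. Then $\|\nabla F(y)\|_2=\|\nabla\Phi(y)\|_2\le2n\lambda R$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:epoch} give
\[
\E\|x_{k+1}-x^\star\|_2^2\le\frac{\|\nabla F(y)\|_2^2}{40n^4\lambda^2}\le\frac{R^2}{10n^2}.
\]
Also $\|x_{k+1}-y\|_2^2\ge R^2/2-\|x_{k+1}-x^\star\|_2^2$. Therefore
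\[
\E\big[\|\nabla\Phi(x_{k+1})\|_2^2-\gamma^2\|x_{k+1}-y\|_2^2\big]\le\gamma^2R^2\Big(\frac{4n^2+1}{10n^2}-\frac12\Big)\le0.\qedhere
\]
\end{proof}

\subsection{Step 3: Contract the Lyapunov function.}
Define $V_k=F(x_k)-F(w^\star)+\frac\mu2\|v_k-w^\star\|_2^2$. If the algorithm stops early, it returns $w^\star$, and we set all later $x_k$ and $v_k$ to $w^\star$.
\begin{lemma}\label{lem:outer}
We have $\E V_{k+1}\le(1-\theta)\,\E V_k$.
\end{lemma}
\begin{proof}
Write $x=x_{k+1}$ and $g=\nabla F(x)$. Expanding $v_{k+1}$ and using convexity of the squared norm,
\begin{align*}
\tfrac\mu2\|v_{k+1}-w^\star\|_2^2\le{}&(1-\theta)\tfrac\mu2\|v_k-w^\star\|_2^2+\theta\big[\tfrac\mu2\|x-w^\star\|_2^2-g^\top(x-w^\star)\big]\\
&+\theta(1-\theta)\,g^\top(x-v_k)+\tfrac{\theta^2}{2\mu}\|g\|_2^2.
\end{align*}
By strong convexity, the bracket is at most $F(w^\star)-F(x)$. By convexity, $F(x)-F(x_k)\le g^\top(x-x_k)$. Using $x_k+\theta v_k=(1+\theta)y$ and $1-\theta^2=\gamma/\lambda$, we obtain
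\[
V_{k+1}-(1-\theta)V_k\le\frac\gamma\lambda\,g^\top(x-y)+\frac{\|g\|_2^2}{2\lambda}
=\frac{\|\nabla\Phi(x)\|_2^2-\gamma^2\|x-y\|_2^2}{2\lambda}.
\]
Lemma~\ref{lem:prox} completes the proof.
\end{proof}

\subsection{Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(a), $V_0\le\frac\mu2(1+\kappa+\delta)\|w_0-w^\star\|_2^2$. By~\eqref{eq:params}, $\theta^{-2}=\lambda/\mu\le\tau^2$. The rate follows from Lemma~\ref{lem:outer} and the strong convexity of $F$. An epoch makes two full passes and $T=O(n\log n)$ steps, each with $O(\log^2n)$ expected oracle calls. The operation count was proved in Appx.~\ref{app:impl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Here $\Phi=F$ and $\lambda=\mu$. The choice of $\beta$ gives $2\beta L\le n\mu$ and $\beta c\le\bar\nu/4$. Let $z=q^{\ell(w)}-q$, and let $i$ be the index drawn by the weight step. Apply Lemma~\ref{lem:feasible} with all transfers in $E_0$, taking $\rho=\rho'=\beta$ on the transfers with recipient $i$ and $\rho=\rho'=0$ elsewhere. This gives a feasible $\hat z$ with $\E\hat z=\beta z/(2n)$ and $\|\hat z\|_1=\beta(z_i)_+$.

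For $j\ne i$ we have $\hat z_j\le0$ and $l_j\le\ell_j(w)$. Hence $l^\top\hat z\ge\ell(w)^\top\hat z$, and Lemma~\ref{lem:gain} gives
\[
\E\max J\ge\frac\beta{2n}\Big(\Gw+\frac{\bar\nu}4\|z\|_2^2\Big)-\frac{c\beta^2}{2n}\|z\|_2^2\ge\frac{\beta\Gw}{2n}.
\]
By Lemma~\ref{lem:steps} and~\eqref{eq:gap}, each iteration multiplies $\E[\Phi^\star-\D]$ by at most $1-\beta/(16n)$. We conclude by Lemma~\ref{lem:basic} with $y=w_0$, which gives $\Delta_0\le\frac\mu2(\kappa+\delta)^2\|w_0-w^\star\|_2^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
On $\Pc$ we have $0\le\psi(q)=\nu(n\|q\|_2^2-1)\le\nu\kappa_\sigma$. Thus $F\le F_0\le F+\eps/2$. Apply Theorem~\ref{thm:main} with $\delta=\kappa_\sigma G^2/(\mu\eps)$ and target $\eps/2$ in function value.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
Replacing $\ell_i$ by $t^2\ell_i(\cdot/t)$ and $\nu$ by $t^2\nu$ multiplies $G$ and $w^\star$ by $t$, and preserves $L$, $\mu$ and $\delta$. We may therefore choose $G$ freely and set $\bar\nu=nG^2/(\mu\delta)$. For the $\chi^2$ penalty, $\psi(q)=\frac{\bar\nu}2\|q-\one_{[n]}/n\|_2^2$.

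\subsection{Step 1: Show that $n/8$ calls do not suffice.}
Let $d=1$. Let one uniformly random loss be $\pm Gw$, with a random sign, and let the others be zero. Then $F'(0)=\pm G/n$, so the two signs give opposite non-zero minimizers. The first $n/2$ calls find the hidden index with probability at most $1/2$. An algorithm with at most $n/8$ expected calls exceeds $n/2$ calls with probability at most $1/4$. So with probability at least $1/4$ it stops without finding the hidden index. This event, and the output on it, are independent of the sign. The expected squared error is thus at least $|w^\star|^2/4$.

\subsection{Step 2: Construct a hidden chain and locate its minimizer.}
Let $\kappa_0=L/\mu$. Let $K\ge2$ be an even integer such that either
\begin{enumerate}
\item[(i)] $64K\le\sqrt{\kappa_0/n}$, or
\item[(ii)] $\sigma$ has $k$ entries equal to $1/k$, and $64K\le\min\{\sqrt{\delta/n},\ \sqrt{\kappa_0/k},\ \kappa_0^{1/3}\}$.
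\end{enumerate}
We will show that $nK/320$ expected calls do not suffice. Taking the largest such $K$ proves Theorem~\ref{thm:lower}. If there is no such $K$, then $Q=O(n)$ and Step 1 proves it.

Draw orthonormal vectors $u_1,\dots,u_K\in\R^d$ uniformly at random. Write $X_j(w)=u_j^\top w$, $X_0=1$ and $\eta=1/(4K)$. The $j$-th \emph{link} is $g_j=(X_{j-1}-X_j-\eta)_+$. Its \emph{owner} $o_j\in[n]$ is drawn uniformly from the indices that own none of the previous $\lfloor n/2\rfloor$ links. There are always at least $n/2$ candidates, consecutive owners differ, and each index owns at most $N=\lceil2K/n\rceil$ links. The set $O$ of owners satisfies $|O|N\le4K$. With $s=L/(256K)$ and $G=4s\sqrt N$, define
\[
\phi_i(w)=s\max\Big\{\sum_{j:o_j=i}g_j(w),\ 4\sqrt N\big(\|w\|_2-\sqrt K\big)\Big\},\qquad
\ell_i(w)=\min_v\Big\{\phi_i(v)+\frac L2\|v-w\|_2^2\Big\}.
\]
The second entry of the maximum makes distant queries uninformative, as in \citet{dg}. The first entry is non-negative, $2\sqrt N$-Lipschitz, and at most $1$ at the origin. Hence $\ell_i$ is convex, $G$-Lipschitz and $L$-smooth, with $(\phi_i-G^2/(2L))_+\le\ell_i\le\phi_i$.

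\begin{lemma}\label{lem:location}
We have $\|w^\star\|_2^2\le K$, and $X_j(w^\star)\ge1/2$ for all $j$.
\end{lemma}
\begin{proof}
The losses are non-negative and vanish at $\sum_ju_j$. So $F(w^\star)\le\mu K/2$, which gives $\|w^\star\|_2^2\le K$ and $\risk(\ell(w^\star))\le\mu K/2$. Suppose that $X_j(w^\star)<1/2$ for some $j$. Telescoping shows that the links sum to at least $1/2-K\eta=1/4$ at $w^\star$. With $a=\kappa_0/(64K)^2$, we get
\[
\sum_{i\in O}\ell_i(w^\star)\ge\frac s4-\frac{8|O|Ns^2}L\ge\frac s8=2a\mu K.
\]
If $a\ge n$, the uniform weights give $\risk(\ell(w^\star))\ge2\mu K$, a contradiction.

Otherwise (i) fails, so (ii) holds and $\max\{k,64K\}\le a<n$. Then $N=1$ and $|O|=K$. Put weight $1/a$ on each owner and spread the rest evenly over the other indices. All weights lie in $[0,1/k]$, so this vector $q$ belongs to $\Pc$. It satisfies $\|q-\one_{[n]}/n\|_2^2\le2K/a^2$. Since $G=64a\mu K$, we have $\bar\nu=(64K)^2na^2\mu/\delta\le a^2\mu$. Thus $\psi(q)\le\mu K$ and $\risk(\ell(w^\star))\ge2\mu K-\mu K$, again a contradiction.
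\end{proof}

\subsection{Step 3: Bound the progress of any algorithm.}
Let $\phi_i^m$ and $\ell_i^m$ be defined as above, but using only the links $j\le m$. Put $B=2\sqrt K+1+G/L$. Call $w$ \emph{$m$-harmless} if $\|w\|_2\ge B$, or if $|X_j(w)|\le\eta/2$ for all $j>m$.

\begin{lemma}\label{lem:trunc}
If $w$ is $m$-harmless and $i\ne o_{m+1}$, then $\ell_i$ and $\ell_i^m$ have the same value and gradient at $w$.
\end{lemma}
\begin{proof}
Let $v$ attain the minimum defining $\ell_i^m(w)$. Since $\phi_i\ge\phi_i^m$, it suffices to show that $\phi_i(v)=\phi_i^m(v)$. Then $v$ attains both minima, and both gradients equal $L(w-v)$.

If $\|w\|_2\ge B$, then $\|v\|_2\ge2\sqrt K+1$, and the second entry attains the maximum in both functions. Otherwise, the subgradient $L(w-v)\in\partial\phi_i^m(v)$ is the sum of a vector in the span of $u_1,\dots,u_m$ and a non-negative multiple of $v$. So $|X_j(v)|\le|X_j(w)|\le\eta/2$ for $j>m$. The links $j\ge m+2$ then vanish at $v$, and $i$ does not own link $m+1$.
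\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an algorithm with at most $nK/320$ expected calls, and simulate it with a counter that starts at $m=0$. On a query $(i,w)$, increase $m$ by one if $m<K$ and $i=o_{m+1}$, and then answer with $\ell_i^m$.

While the counter equals $m$, the simulated history depends on $u_1,\dots,u_K$ only through $u_1,\dots,u_m$. Each later $u_j$ is conditionally uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the next query or output fails to be $m$-harmless with probability at most $4KB^2/(\eta^2(d-K))$. For large $d$, with probability at least $9/10$, the first $\lfloor nK/32\rfloor$ queries and any output given by then are all harmless. On this event, Lemma~\ref{lem:trunc} shows that the simulated run and the true run agree up to that time.

Let the simulation keep cycling through the indices after the algorithm stops. Condition on the algorithm's randomness, on all the $u_j$, and on $o_1,\dots,o_m$. This fixes the sequence of indices that would be queried while the counter stays at $m$. The owner $o_{m+1}$ is uniform among at least $n/2$ candidates. So the counter stays at $m$ for more than $n/4$ calls with probability at least $1/2$. Among the values $m=0,\dots,K/2-1$, the number for which this happens has mean at least $K/4$ and is at most $K/2$. It is therefore at least $K/8$ with probability at least $1/3$. In that case $m<K/2$ after $\lfloor nK/32\rfloor$ calls.

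By Markov's inequality, the true run exceeds $nK/32$ calls with probability at most $1/10$. So with probability at least $\frac13-\frac15>\frac18$, the output $\hat w$ is $m$-harmless for some $m<K/2$. By Lemma~\ref{lem:location}, such a point has $\|\hat w-w^\star\|_2^2\ge K/32$. Indeed, either its norm is at least $2\sqrt K$, or it differs from $w^\star$ by at least $1/4$ along $K/2$ orthonormal directions. Hence, on some instance, $\E\|\hat w-w^\star\|_2^2\ge K/256\ge\|w^\star\|_2^2/256>0$.
\end{proof}

\end{document}
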